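# Split pseudomonotone variational inequalities without consistency: polylogarithmic oracle complexity for fixed rank under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for split variational inequality problems usually assume that the two inequalities have compatible solutions. We drop this assumption and solve the aggregated inequality governed by $A+B^*F_2B$. It may have a disconnected solution set and no Minty solution. Suppose that the feasible set is compact, and that $A$ and $F_2$ are pseudomonotone, Lipschitz continuous, and satisfy a Hölder error bound with respect to their zero sets. For fixed rank $r$ of $B$ and fixed Hölder exponent, a deterministic method finds an $\varepsilon$-solution in $\mathbb R^n$ with $O(n^2\log^{2r+2}(1/\varepsilon))$ evaluations of $A$. The Lipschitz and error bound constants enter only logarithmically. Only operator evaluations are counted. No such bound holds, even in the plane, once a strongly monotone upper-level operator is added as a third term.

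**Keywords.** Split variational inequality problem; Pseudomonotone operator; Oracle complexity; Cutting plane method.

## 1. Introduction

Let $C$ and $Q$ be closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. Consider a bounded linear operator $B:H_1\to H_2$ and operators $A:H_1\to H_1$ and $F_2:H_2\to H_2$. Write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The split variational inequality problem (SVIP) of Censor, Gibali and Reich [1] asks for a point of
$$\Gamma:=\{x\in VI(C,A):Bx\in VI(Q,F_2)\}.\tag{1.1}$$
For inverse strongly monotone operators, they studied the iteration
$$x_{j+1}=P_C(I-\lambda A)\big(x_j+\tau B^*(P_Q(I-\lambda F_2)-I)Bx_j\big).\tag{1.2}$$
Ugwunnadi, Izuchukwu, Jolaoso, Okeke and Aremu [2] allowed $A$ to be pseudomonotone and replaced the second inequality by a demimetric fixed point problem. Their inertial projection and contraction method selects a point of $\Gamma$ by means of a strongly monotone upper-level operator $F$. Dey et al. [3] make a similar selection by regularization.

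All these works assume that $\Gamma\ne\emptyset$. This hypothesis is fragile. If the two inequalities have unique solutions $z_1$ and $z_2$, it requires the exact coincidence $Bz_1=z_2$. We therefore put $K:=C\cap B^{-1}(Q)$ and consider the *aggregated SVIP*:
$$\text{find }x\in K\text{ such that }\langle Ax+B^*F_2Bx,\,y-x\rangle\ge0\quad\forall y\in K.\tag{1.3}$$
An *$\varepsilon$-solution* satisfies (1.3) with $-\varepsilon$ in place of $0$.

For continuous operators and nonempty compact $K$, problem (1.3) always has a solution. Every $z\in\Gamma$ is one. Conversely, if both operators are pseudomonotone and $z\in\Gamma$, every $\varepsilon$-solution satisfies $0\le\langle Ax,x-z\rangle\le\varepsilon$. In particular, for strongly pseudomonotone $A$, the two problems coincide whenever (1.1) is consistent.

The difficulty is that a sum of pseudomonotone operators need not be pseudomonotone. It need not even have a Minty solution (Example 4.1). Under the Minty condition, Anagnostides, Farina, Sandholm and Zhang [4] solve variational inequalities in time polynomial in the dimension and in $\log(1/\varepsilon)$. The composite method of [5] assumes that condition for the sum, while [6] obtains tractability from the geometry of the feasible set. For general Lipschitz operators, the number of evaluations must grow like a power of $1/\varepsilon$, already in the plane [7, 8].

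We show that two pseudomonotone terms escape this barrier. Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$, and let both operators be pseudomonotone, Lipschitz continuous and subject to a Hölder error bound (Assumption 3.1). For fixed rank $r$ and fixed Hölder exponent, Theorem 3.1 finds an $\varepsilon$-solution of (1.3) with
$$O(n^2\log^{2r+2}\Lambda)\ \text{ evaluations of }A\qquad\text{and}\qquad O(m\log^{2r+1}\Lambda)\ \text{ evaluations of }F_2,$$
where $\Lambda$ bounds $1/\varepsilon$ and the constants of the problem. To our knowledge, this is the first bound for this class that is polynomial in the number of digits of accuracy without a consistency or Minty hypothesis. For strongly pseudomonotone $A$, the space $H_1$ may be infinite-dimensional (Corollary 3.1).

The method treats the two operators as two traders. After a small regularization, their efficient points are linearly ordered, and we search this order by cutting planes. Each cut comes from an exchange equilibrium. Finding the equilibrium prices is again a problem with two pseudomonotone terms, in one dimension less.

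Several ingredients are classical. Efficient points, budget sets and the weak axiom of revealed preference come from economics [9]. The transitivity argument follows an idea of Eilenberg [10], and the extragradient cut in Lemma 3.6 is that of [4]. Bisection along a curve of equilibria was used for rank-one games [11], and nested bisection for Tarski fixed points [12]. Our contribution is the dimension reduction, its combination with the ordered search, and the regularization that makes both apply to (1.3).

## 2. Preliminaries

An operator $T$ is *pseudomonotone* if
$$\langle Tx,y-x\rangle\ge0\ \Longrightarrow\ \langle Ty,y-x\rangle\ge0.$$
It is *$\beta$-strongly pseudomonotone* if the last $0$ can be replaced by $\beta\|x-y\|^2$. A *Minty solution* on a convex set $D$ is a point $x\in D$ with $\langle Ty,y-x\rangle\ge0$ for all $y\in D$. For continuous pseudomonotone $T$, the Minty solutions are exactly the points of $VI(D,T)$; see [2, Lemma 2.3]. Hence the zero set of such an operator on the whole space is closed and convex.

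Let $\Lambda,q\ge2$. Let $D$ be a nonempty compact convex subset of a Euclidean space, of diameter at most $\Lambda$. We call $f:D\times D\to\mathbb R$ *$(\Lambda,q)$-regular* if:

- **(R1)** $f(x,x)=0$ and $f(x,\cdot)$ is convex;
- **(R2)** $|f(x,y)-f(x',y')|\le\Lambda(\|x-x'\|+\|y-y'\|)^{1/q}$;
- **(R3)** $\min\{f(x,y),f(y,x)\}\le-(\|x-y\|/\Lambda)^q$.

Regularity is preserved when $\Lambda$ is increased or $D$ is replaced by a closed convex subset. By (R3),
$$f(x,y)\ge-t\ \text{ and }\ f(y,x)\ge-t\quad\Longrightarrow\quad\|x-y\|\le\Lambda t^{1/q}.\tag{2.1}$$
A point $x\in D$ is a *$t$-solution* of $f$ if $f(x,\cdot)\ge-t$ on $D$, and a *solution* if $t=0$.

A *call* of $f$ at $x$ with accuracy $t$ returns a continuous convex function on $D$ that differs from $f(x,\cdot)$ by at most $t$. We count only calls and operator evaluations. Computations with known convex sets and functions, such as projections, centroids and minima, are not counted.

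**Convention on tolerances.** Constants do not depend on $\Lambda$ or on the particular sets and operators. They depend on a dimension only in Lemmas 3.4 and 3.5, and hence on $r$ in the final results.

A *tolerance* is a number $\Lambda^{-c}$ with a constant $c\ge1$. In a chain $t_1\gg t_2\gg\cdots$, the exponents are fixed from left to right, each sufficiently large in terms of the earlier ones. The symbol $\mathcal E(t)$ denotes a number or vector of norm at most $\Lambda^ct^{1/c}$. Here $c$ may depend on the exponents fixed before that of $t$, but not on that of $t$. Thus $\mathcal E(t)$ can be made smaller than any earlier tolerance.

**Lemma 2.1** ([13]). *A continuous bifunction satisfying (R1) on a nonempty compact convex set has a solution.*

**Lemma 2.2** ([14]). *Let $D_0\supset\dots\supset D_N$ be compact convex sets with $\dim D_0=d$, such that $D_{j+1}$ does not contain the centroid of $D_j$. If $D_N\supset y+s(D_0-y)$ for some $y$ and $s\in(0,1)$, then $N\le3d\log(1/s)$.*

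Indeed, by Grünbaum's inequality each step multiplies the volume by at most $1-1/e$.

**Lemma 2.3** ([15, Chapter 12]). *Let $Z$ be nonempty, closed and convex, let $\sigma>0$, and put $Ux=(x-P_Zx)/\max\{\|x-P_Zx\|,\sigma\}$. Then $U$ is the gradient of a Moreau envelope of $\operatorname{dist}(\cdot,Z)$, and*
$$\langle Ux-Uy,x-y\rangle\ge\sigma\|Ux-Uy\|^2.$$

**Lemma 2.4** ([7, 8]). *Fix a square in $\mathbb R^2$. There are $L_0,c_0>0$ such that, for small $\delta>0$, any deterministic algorithm that finds a point with $\|x-Gx\|\le\delta$ for every $L_0$-Lipschitz self-map $G$ of the square needs at least $c_0/\delta$ evaluations in the worst case.*

## 3. Main Results

**Assumption 3.1.** Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$. The numbers $L,p\ge1$ and $\nu\in(0,1]$ are known, and the following hold.

- **(B1)** $K$ is nonempty and lies in the unit ball, $\|B\|\le1$, and $\operatorname{rank}B\le r$. The set $BK$ contains a ball of radius $\nu$ relative to its affine hull.
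- **(B2)** Each $T\in\{A,F_2\}$ is continuous and pseudomonotone on its whole space. On the ball $\|x\|\le2$, it is $L$-Lipschitz and bounded by $L$.
- **(B3)** For each $T\in\{A,F_2\}$ and $\|x\|\le2$,
$$\|Tx\|\ge\nu\min\{1,\operatorname{dist}(x,T^{-1}(0))\}^p,$$
where the distance to the empty set is $+\infty$.

For nonempty bounded $K$, condition (B1) is only a normalization. Condition (B3) excludes near-zeros far from the zero set, which is also the role of the weak lower semicontinuity condition (A3) in [2].

Condition (B3) holds for some $\nu$ and $p$ whenever $T$ has no zeros. By the Łojasiewicz inequality [16], it also holds for every real analytic or continuous semialgebraic $T$. A monotone $T$ needs no error bound, because $T+\varepsilon I$ satisfies (B3) with $p=1$ and $\nu=\varepsilon$.

We first consider two $(\Lambda,q)$-regular bifunctions $f_1,f_2$ on a set $D$ of dimension $d$. Their solutions $z_1,z_2$ are unique by Lemma 3.1 below. Put $f^\theta=\theta f_1+(1-\theta)f_2$. Call $x\in D$ *$\eta$-efficient* if
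$$\max\{f_1(x,y),f_2(x,y)\}\ge-\eta\quad\forall y\in D,$$
and let $\mathcal P$ be the compact set of $0$-efficient points.

**Algorithm 3.1.**

**Initialization.** Choose tolerances $1/\Lambda\gg\delta\gg\gamma\gg\sigma\gg\eta$. Compute $a,b\in D$ within $\eta$ of $z_1,z_2$, respectively. Set $D_0=D$ and $j=0$.

**Step 1.** If $\|a-b\|\le\delta$, return $a$.

**Step 2.** Let $\omega_j$ be the centroid of $D_j$. Use Lemma 3.4, which runs the present algorithm in lower dimension, to find an $\eta$-efficient $x_j\in D$ with
$$f_1(x_j,\omega_j)\ge-\eta,\qquad f_2(x_j,\omega_j)\ge-\eta.$$
Call $f_1,f_2$ at $x_j$ with accuracy $\eta$, obtaining $\varphi_1,\varphi_2$. Choose $\theta_j\in[0,1]$ maximizing $\min_D(\theta\varphi_1+(1-\theta)\varphi_2)$.

**Step 3.** Apply the first of these rules whose condition holds.

1. If $\varphi_1(a)>-\sigma$, declare $x_j$ *low*.
2. If $\varphi_2(b)>-\sigma$, declare $x_j$ *high*.
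3. If $\theta_j\ge1/2$, declare $x_j$ low and set $a:=x_j$.
4. Otherwise declare $x_j$ high and set $b:=x_j$.

**Step 4.** Set $D_{j+1}=D_j\cap\{\varphi_2\le-\gamma\}$ if $x_j$ is low, and $D_{j+1}=D_j\cap\{\varphi_1\le-\gamma\}$ if it is high. Increase $j$ and go to Step 1.

**Lemma 3.1.** *A $(\Lambda,q)$-regular $f$ has a unique solution $z$, and:*

1. *$f(x,z)\le-(\|x-z\|/\Lambda)^q$ for all $x\in D$;*
2. *$f(y,\omega)\ge0$ whenever $\omega\in D$ and $y\in[\omega,z]$;*
3. *for any tolerance $\delta$, a point of $D$ within $\delta$ of $z$ can be found with $O(d\log\Lambda)$ calls whose accuracy is a tolerance.*

*Proof.* Existence is Lemma 2.1. Uniqueness and (1) follow from (R3).

For (2), write $y=tz+(1-t)\omega$. The case $t=1$ is clear. Otherwise, use
$$0=f(y,y)\le tf(y,z)+(1-t)f(y,\omega)\le(1-t)f(y,\omega).$$

For (3), take $\delta\gg\tau\gg\gamma\gg s$. Starting with $D$, call $f$ with accuracy $\gamma$ at the centroid $u$ of the current set, obtaining $\varphi$. If $\min_D\varphi\ge-\tau$, then $f(u,z)\ge-2\tau$. By (1), $\|u-z\|\le\delta$, and we stop.

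Otherwise $f(u,y)<-\tau/2$ for some $y$, whereas $f(z,y)\ge0$. By (R2), $\|u-z\|\ge(\tau/2\Lambda)^q$, so (1) gives $f(u,z)\le-4\gamma$. Intersect the current set with $\{\varphi\le-2\gamma\}$. This removes $u$ and retains $z+s(D-z)$. Lemma 2.2 bounds the number of steps. □

**Lemma 3.2.** *There is a strict linear order $\prec$ on $\mathcal P$, with least element $z_1$ and greatest element $z_2$, such that for $x,y\in\mathcal P$,*
$$x\prec y\iff f_2(x,y)<0\iff f_1(y,x)<0,\tag{3.1}$$
$$x\preceq y\ \Longrightarrow\ \max\{f_2(x,y),f_1(y,x)\}\le-(\|x-y\|/\Lambda)^q.\tag{3.2}$$
*Every $\eta$-efficient point lies within $\Lambda\eta^{1/q}$ of $\mathcal P$.*

*Proof.* Let $x\ne y$ belong to $\mathcal P$, and put $\mu=(\|x-y\|/\Lambda)^q$. By (R3), for each $k$ one of $f_k(x,y)$ and $f_k(y,x)$ is at most $-\mu$. By efficiency, $f_1$ and $f_2$ cannot both be negative at the same ordered pair. Hence exactly one of
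$$\max\{f_2(x,y),f_1(y,x)\}\le-\mu,\qquad\max\{f_2(y,x),f_1(x,y)\}\le-\mu$$
holds, and the two values in the other alternative are nonnegative. Write $x\prec y$ in the first case. This gives (3.1) and (3.2). By (3.1), nothing precedes $z_1$, and $z_2$ precedes nothing.

For transitivity, it suffices to exclude a cycle $y_1\prec y_2\prec y_3\prec y_1$. Given such a cycle, the sets
$$P_0=\{x\in\mathcal P:x\prec y_i\text{ for all }i\},\qquad P_1=\{x\in\mathcal P:y_i\prec x\text{ for some }i\}$$
partition $\mathcal P$. Both are relatively open by (3.1), hence compact. Moreover, $z_1\in P_0$ and $z_2\in P_1$.

Choose a continuous $\theta:D\to[0,1]$ equal to $0$ on $P_0$ and to $1$ on $P_1$. By Lemma 2.1, the bifunction $f^{\theta(x)}(x,y)$ has a solution $x$, which lies in $\mathcal P$. If $x\in P_0$, it solves $f_2$, so $x=z_2\in P_1$. If $x\in P_1$, it solves $f_1$, so $x=z_1\in P_0$. Both cases are impossible.

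Finally, let $\omega$ be $\eta$-efficient. Apply Lemma 2.1 on $D\times[0,1]$ to
$$\big((x,\theta),(y,t)\big)\mapsto f^\theta(x,y)+f^t(x,\omega)-f^\theta(x,\omega).$$
At a solution $(x,\theta)$, taking $t=\theta$ gives $f^\theta(x,\cdot)\ge0$, so $x\in\mathcal P$. Taking $y=x$ gives $f_k(x,\omega)\ge f^\theta(x,\omega)\ge0$ for both $k$. By (R3), $f_k(\omega,x)\le-(\|x-\omega\|/\Lambda)^q$ for both $k$. The $\eta$-efficiency of $\omega$ gives the distance bound. □

We now pass from points to prices. For $w\ne0$, write $\hat w=w/\|w\|$.

**Lemma 3.3.** *Let $f$ be $(\Lambda,q)$-regular with solution $z$, let $0\in D$, and let $\rho>0$. For $w\ne0$, let $x(w)$ be the solution of $f$ on*
$$D(w)=\{y\in D:\langle\hat w,y\rangle\le\rho\}.$$
*Put $\zeta(w)=x(w)-\rho\hat w$ and $\chi(t)=\Lambda\big(\Lambda(\Lambda t/\rho)^{1/q}\big)^{1/q}$. Then:*

1. *$\max\{\langle\zeta(w),w'-w\rangle,\langle\zeta(w'),w-w'\rangle\}\ge\frac\rho2\min\{\|w\|,\|w'\|\}\,\|\hat w-\hat w'\|^2$;*
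2. *$\|x(w)-x(w')\|\le\chi(\Lambda\|\hat w-\hat w'\|)$;*
3. *if $t\ge0$ and $\langle\hat w,z\rangle\le\rho+t$, then $\|x(w)-z\|\le\chi(t)$;*
4. *$\langle\hat w,x(w)\rangle=\min\{\rho,\langle\hat w,z\rangle\}$.*

*Proof.* Note that $\langle\zeta(w),w\rangle\le0$. If $x(w)\notin D(w')$, then
$$\langle\zeta(w),w'-w\rangle\ge\rho\|w'\|(1-\langle\hat w,\hat w'\rangle)=\tfrac\rho2\|w'\|\,\|\hat w-\hat w'\|^2.$$
The case $x(w')\notin D(w)$ is symmetric. In the remaining case, (2.1) gives $x(w)=x(w')$. The two inner products in (1) then add up to $\frac\rho2(\|w\|+\|w'\|)\|\hat w-\hat w'\|^2$. This proves (1).

If $y\in D$ and $\langle\hat w,y\rangle\le\rho+t$, then $\rho y/(\rho+t)$ belongs to $D(w)$ and lies within $\Lambda t/\rho$ of $y$. Therefore
$$f(x(w),y)\ge-\Lambda(\Lambda t/\rho)^{1/q}.$$
Apply this to $y=x(w')$ with $t=\Lambda\|\hat w-\hat w'\|$, and also with $w,w'$ interchanged. Then (2.1) gives (2). Applying it to $y=z$ and using $f(z,x(w))\ge0$ gives (3).

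If $z\in D(w)$, then $x(w)=z$. If the constraint defining $D(w)$ is inactive at $x(w)$, convexity shows that $x(w)$ solves $f$ on all of $D$, so again $x(w)=z$. These two facts give (4). □

The next lemma is the dimension reduction.

**Lemma 3.4.** *Let $d\ge1$, let $\omega\in D$, and let $\eta$ be a tolerance. An $\eta$-efficient point $x$ with $f_1(x,\omega),f_2(x,\omega)\ge-\eta$ can be found from $O(\log\Lambda)$ calls of $f_1,f_2$ and at most one $(1/\Lambda')$-solution of a sum $g_1+g_2$.*

*Here $g_1,g_2$ are $(\Lambda',q^2)$-regular on a known set of dimension at most $d-1$, and $\Lambda'$ is a constant power of $\Lambda$. A call of $g_k$, to any tolerance, costs $O(\log\Lambda)$ calls of $f_k$.*

*Proof.* Translate so that $\omega=0$, and work in the linear span of $D$. Choose $\eta\gg\kappa\gg\rho\gg\tau$.

*The two end points.* Compute $u_k\in D$ with $\|u_k-z_k\|\le\tau$. Evaluate $f_2(u_1,0)$ and $f_1(u_2,0)$ with accuracy $\eta/8$. If the first computed value is at least $-7\eta/8$, return $u_1$. This is valid because $f_1(u_1,\cdot)\ge-\eta$. Treat $u_2$ in the same way. In the remaining case,
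$$f_2(z_1,0)\le-\eta/2,\qquad f_1(z_2,0)\le-\eta/2.$$

Let $y$ be the solution of $f_2$ on any closed convex subset of $D$ containing $0$. By Lemma 3.1(2), $f_2(sy,0)\ge0$ for $s\in[0,1]$. Hence (R2) gives
$$\|z_1-sy\|\ge\kappa\quad\forall s\in[0,1].\tag{3.3}$$
The same holds with the indices interchanged. Using $y=z_2$, and $y=z_1$ in the interchanged version, we obtain
$$\|\mu_1z_1-\mu_2z_2\|\ge\kappa\max\{\mu_1,\mu_2\}\qquad(\mu_1,\mu_2\ge0).$$
Let $E_1,E_2$ be the closed balls of radius $\rho$ about $u_1$ and $-u_2$. Then
$$\|\mu_1v_1+\mu_2v_2\|\ge\tfrac\kappa4(\mu_1+\mu_2)\qquad(v_k\in E_k,\ \mu_k\ge0).\tag{3.4}$$

*The price problem.* By (3.4), the convex hull of $E_1\cup E_2$ does not contain $0$. Thus the cone $\mathcal N$ that it generates is closed, and its dual cone
$$\mathcal N^*=\{w:\langle w,u_1\rangle\ge\rho\|w\|,\ \langle w,-u_2\rangle\ge\rho\|w\|\}$$
contains a nonzero vector. The set
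$$W=\{w\in\mathcal N^*:\langle w,u_1-u_2\rangle=1\}$$
is nonempty, compact and convex. It generates $\mathcal N^*$ and has dimension at most $d-1$. For $w,w'\in W$ we have $1/\Lambda\le\|w\|\le1/(2\rho)$. Since $w=\hat w/\langle\hat w,u_1-u_2\rangle$, we also have
$$\frac{\rho^2}{\Lambda}\|w-w'\|\le\|\hat w-\hat w'\|\le2\Lambda\|w-w'\|.\tag{3.5}$$

Let $x_1(w)$ solve $f_1$ on $D(w)$, and let $x_2(w)$ solve $f_2$ on $D(-w)$. Define
$$\zeta_1(w)=x_1(w)-\rho\hat w,\qquad\zeta_2(w)=-x_2(w)-\rho\hat w,\qquad g_k(w,w')=\langle\zeta_k(w),w-w'\rangle.$$
Apply Lemma 3.3 to $f_1$ at $w$ and to $f_2$ at $-w$. Part (1) and (3.5) give (R3) for $g_k$. Part (2) and (3.5) give (R2) with exponent $1/q^2$. Thus $g_1,g_2$ are $(\Lambda',q^2)$-regular on $W$, for a constant power $\Lambda'\ge1/\tau$ of $\Lambda$. Their calls are supplied by Lemma 3.1(3).

*Recovering the point.* Let $w$ be a $\tau$-solution of $g_1+g_2$. Write $x_k=x_k(w)$ and
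$$\xi=\zeta_1(w)+\zeta_2(w)=x_1-x_2-2\rho\hat w.$$
Lemma 3.3(4) and the definition of $W$ give $-2\tau\le\langle\xi,\hat w\rangle\le0$. Consequently $\langle\xi,w'\rangle\le\tau$ for all $w'\in W$. This says that $\tau(u_1-u_2)-\xi$ lies in $\mathcal N^{**}=\mathcal N$. So
$$\tau(u_1-u_2)-\xi=\mu_1v_1+\mu_2v_2,\qquad v_k\in E_k,\ \mu_k\ge0.\tag{3.6}$$
The left side has norm at most $3\Lambda$, so $\mu_1+\mu_2\le12\Lambda/\kappa$ by (3.4).

Taking the inner product of (3.6) with $\hat w$ gives
$$\mu_1\big(\langle\hat w,u_1\rangle-\rho\big)+\mu_2\big(\langle-\hat w,u_2\rangle-\rho\big)\le(\Lambda+2)\tau=:t^2.$$
Both terms are nonnegative. By Lemma 3.3(3), for each $k$,
$$\mu_k\le t\qquad\text{or}\qquad x_k=z_k+\mathcal E(\tau).\tag{3.7}$$
In either case $\mu_kz_k=\mu_kx_k+\mathcal E(\tau)$. We choose $\tau$ so that $t$ and these errors are at most $\rho$. Since $\|v_1-z_1\|\le2\rho$ and $\|v_2+z_2\|\le2\rho$, equation (3.6) becomes
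$$(1+\mu_1)x_1=(1+\mu_2)x_2+\mathcal E(\rho).\tag{3.8}$$

By symmetry, suppose $\mu_1\ge\mu_2$. If $\mu_1>t$, then (3.7) and (3.8) give
$$z_1=\frac{1+\mu_2}{1+\mu_1}\,x_2+\mathcal E(\rho),$$
contradicting (3.3). Hence $\mu_1,\mu_2\le t$, and $x_1-x_2=\mathcal E(\rho)$.

Compute $x\in D$ within $\tau$ of $x_1$. By (R2), $f_1(x,\cdot)\ge-\eta$ on $D(w)$ and $f_2(x,\cdot)\ge-\eta$ on $D(-w)$. These two sets cover $D$, and both contain $0$. Thus $x$ has the required properties. □

**Lemma 3.5.** *There is $c=c(d,q)$ such that Algorithm 3.1 returns a $(1/\Lambda)$-solution of $f_1+f_2$ after at most $c\log^{2d}\Lambda$ calls of accuracy $\Lambda^{-c}$.*

*Proof.* We use induction on $d$, for all $q$ simultaneously. If $d=0$, there is nothing to do.

Attach $\bar a=z_1$ and $\bar b=z_2$ to the initial points. By Lemma 3.2, attach to each $x_j$ a point $\bar x_j\in\mathcal P$ at distance $\mathcal E(\eta)$. When $a$ or $b$ is replaced by $x_j$, replace its attached point by $\bar x_j$.

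If rule 3 or 4 is used, then $f_1(\bar x_j,\bar a)<0$ and $f_2(\bar x_j,\bar b)<0$. So $\bar a\prec\bar x_j\prec\bar b$ before the replacement. Hence $\bar a$ only increases, $\bar b$ only decreases, and $\bar a\preceq\bar b$ throughout.

If rule 1 is used, then $f_1(\bar x_j,\bar a)\ge-2\sigma$. By (3.2), either $\bar x_j\preceq\bar a$ or $\bar x_j=\bar a+\mathcal E(\sigma)$. Rule 2 is symmetric. By transitivity, the following holds at all times:

- every low point is within $\mathcal E(\sigma)$ of some $u\in\mathcal P$ with $u\preceq\bar a$;
- every high point is within $\mathcal E(\sigma)$ of some $u\in\mathcal P$ with $\bar b\preceq u$.

Suppose that round $j$ does not stop at Step 1. Then $\|\bar a-\bar b\|\ge\delta/2$. Put $y=(\bar a+\bar b)/2$. If $u\preceq\bar a$, then (3.2) applies to both $(u,\bar a)$ and $(u,\bar b)$, and one of these pairs is at distance at least $\delta/4$. By convexity,
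$$f_2(u,y)\le-\tfrac12(\delta/4\Lambda)^q\le-2\gamma.$$
Likewise, $f_1(u,y)\le-2\gamma$ if $\bar b\preceq u$. By (R2), every earlier cut retains $y+\sigma(D-y)$, so this set lies in $D_j$. On the other hand, each cut removes the current centroid, since $\varphi_k(\omega_j)\ge-2\eta>-\gamma$. By Lemma 2.2, there are $O(\log\Lambda)$ rounds.

By the minimax theorem and $\eta$-efficiency, $f^{\theta_j}(x_j,\cdot)\ge-3\eta$. Give the initial $a,b$ the weights $1,0$. At termination we then have weights $\theta_a\ge1/2\ge\theta_b$ such that $a$ and $b$ are $\mathcal E(\eta)$-solutions of $f^{\theta_a}$ and $f^{\theta_b}$, respectively. Since $\|a-b\|\le\delta$, the point $a$ is an $\mathcal E(\delta)$-solution of both. The bifunction $f^{1/2}$ is a convex combination of these two, so $a$ is a $(1/\Lambda)$-solution of $f_1+f_2$.

By Lemma 3.4 and the induction hypothesis, each round costs $O(\log^{2d-1}\Lambda)$ calls. This proves the bound. □

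It remains to replace the operators of Assumption 3.1 by regular ones. Adding $\sigma I$ may destroy pseudomonotonicity. Instead, we solve the variational inequality on a small ball whose radius is a strongly concave function of its centre.

**Lemma 3.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ satisfy (B2) and (B3), with $L,1/\nu\le\Lambda$. Let $\sigma\le1/4$ be a tolerance. There is an operator $\widetilde T$ on the unit ball such that:*

1. *$\|\widetilde Tx-Tx\|\le7\Lambda\sigma$;*
2. *the bifunction $\langle\widetilde Tx,y-x\rangle$ is $(\Lambda^c,2)$-regular for a constant $c$;*
3. *$\widetilde Tx$ can be computed to any tolerance with $O(n\log\Lambda)$ evaluations of $T$.*

*Proof.* Let $Z=T^{-1}(0)$ and $R(x)=\sigma(2-\|x\|^2)$. Let $E_x$ be the closed ball of radius $R(x)$ about $x$.

Call $x$ *inner* if $E_x$ meets $Z$, and in that case put $Jx=P_Zx$. Otherwise call $x$ *outer*, and choose $Jx\in VI(E_x,T)$. Define
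$$Ux=\frac{x-Jx}{\max\{\|x-Jx\|,\sigma\}},\qquad Vx=Ux+2\sigma x,\qquad\widetilde Tx=(\|Tx\|+\sigma)Vx.$$
For outer $x$, the vector $T(Jx)$ is nonzero. Hence $Ux=T(Jx)/\|T(Jx)\|$ and $x-Jx=R(x)Ux$. In both cases $T(Jx)=\|T(Jx)\|Ux$ and $\|Tx-T(Jx)\|\le2\Lambda\sigma$. This gives (1).

For (2), we claim that
$$\min\{\langle Vx,y-x\rangle,\langle Vy,x-y\rangle\}\le-\sigma\|x-y\|^2-\tfrac\sigma2\|Ux-Uy\|^2.\tag{3.9}$$
If both points are inner, add the two inner products and use Lemma 2.3.

Otherwise, pseudomonotonicity allows us to name the points so that $x$ is outer and $\langle Ux,Jy-Jx\rangle\le0$. Write $y-Jy=\ell\,Uy$, where $\sigma\le\ell\le R(y)$. Then
$$\begin{aligned}0&\ge\langle Ux,y-x\rangle+R(x)-\ell\langle Ux,Uy\rangle\\&\ge\langle Ux,y-x\rangle+R(x)-R(y)+\ell\,(1-\langle Ux,Uy\rangle)\\&\ge\langle Vx,y-x\rangle+\sigma\|x-y\|^2+\tfrac\sigma2\|Ux-Uy\|^2.\end{aligned}$$
This proves (3.9), which gives (R3). Since $\|V\|\le2$, it also gives $\|Ux-Uy\|^2\le4\|x-y\|/\sigma$, and hence (R2).

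For (3), it suffices to approximate $J=Jx$ to an arbitrary tolerance $\delta$. Write $E=E_x$, a set of diameter at most $1$. For both inner and outer $x$,
$$\langle Tv,J-v\rangle\le0\quad(v\in E),\qquad\langle x-J,z-J\rangle\le0\quad(z\in Z).\tag{3.10}$$
Choose $\delta\gg\eta\gg\tau\gg s$. Starting with $E$, let $u$ be the centroid of the current set, put $v=P_E(u-Tu/(2\Lambda))$, and proceed as follows.

- (a) If $\|Tu\|\le\eta$, record $u$ and retain the points $y$ with $\|y-x\|\le\|u-x\|-s$.
- (b) If $\|Tu\|>\eta$ and $\|u-v\|\le\tau$, return $u$.
- (c) Otherwise retain the points $y$ with $\langle Tv,y-v\rangle\le\tau^2$.

In case (b), the projection inequality gives $\langle Tu,y-u\rangle\ge-3\Lambda\tau$ on $E$. With $e=Tu/\|Tu\|$, this and (3.10) yield
$$\langle e,J-x\rangle\le\langle e,u-x\rangle\le-R(x)+3\Lambda\tau/\eta.$$
Thus both $u$ and $J$ are within $(3\Lambda\tau/\eta)^{1/2}$ of $x-R(x)e$, and $\|u-J\|\le\delta$.

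In case (c), $\langle Tv,u-v\rangle\ge\Lambda\|u-v\|^2>\tau^2$, so the cut removes $u$. By (3.10), it retains $J+s(E-J)$. The cut in (a) also removes $u$.

If (b) never occurs, stop once the current set has empty interior or the number of steps exceeds $3n\log(1/s)$. By Lemma 2.2, some cut of type (a) has removed a point of $J+s(E-J)$. Hence the recorded point $u$ nearest to $x$ satisfies $\|u-x\|\le\|J-x\|+2s$. By (B3), there is $z\in Z$ with $z=u+\mathcal E(\eta)$. Now (3.10) gives
$$\|z-J\|^2\le\|z-x\|^2-\|J-x\|^2\le\mathcal E(\eta).$$
Therefore $\|u-J\|\le\delta$, and we return $u$. □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Let $0<\varepsilon\le1/2$ and $\Lambda=\max\{L,1/\nu,1/\varepsilon\}$. A deterministic algorithm finds an $\varepsilon$-solution of (1.3) using at most*
$$c\,n^2\log^{2r+2}\Lambda\ \text{ evaluations of }A\qquad\text{and}\qquad c\,m\log^{2r+1}\Lambda\ \text{ evaluations of }F_2,$$
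*where $c$ depends only on $r$ and $p$.*

*Proof.* Choose $1/\Lambda\gg\sigma\gg\delta$, and construct $\widetilde A$ and $\widetilde F_2$ by Lemma 3.6. Put $h(x,x')=\langle\widetilde Ax,x'-x\rangle$. Let $Bx_0$, with $x_0\in K$, be the centre of the ball in (B1). Set
$$D=(1-\delta)BK+\delta Bx_0,\qquad K_y=\{x\in K:Bx=y\}.$$
Then $\dim D\le r$, and $BK$ contains the relative ball of radius $\delta\nu$ about every point of $D$.

We first check that the fibres $K_y$ vary in a Lipschitz manner. Let $y\ne y'$ belong to $D$, and let $x\in K_y$. Choose $x''\in K$ with
$$Bx''=y'+\delta\nu\,\frac{y'-y}{\|y'-y\|}.$$
The segment $[x,x'']$ meets $K_{y'}$ within distance $2\|y-y'\|/(\delta\nu)$ of $x$. This bounds the Hausdorff distance between $K_y$ and $K_{y'}$.

Let $x(y)$ be the solution of $h$ on $K_y$. By the preceding estimate, (R2) and (2.1), the map $y\mapsto x(y)$ is Hölder continuous with exponent $1/4$. Its Hölder constant is a fixed power of $\Lambda$. Define on $D$
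$$f_1(y,y')=\min_{x'\in K_{y'}}h(x(y),x'),\qquad f_2(y,y')=\langle\widetilde F_2y,y'-y\rangle.$$
The function $f_1$ satisfies (R1), and the two continuity estimates give (R2). Property (R3) follows from
$$f_1(y,y')\le h(x(y),x(y')),\qquad\|x(y)-x(y')\|\ge\|y-y'\|.$$
Hence $f_1$ and $f_2$ are $(\Lambda',4)$-regular for a constant power $\Lambda'\ge1/\delta$ of $\Lambda$.

By Lemma 3.5, a $\delta$-solution $y$ of $f_1+f_2$ is found with $O(\log^{2r}\Lambda)$ calls. For $x'\in K$, put $x''=(1-\delta)x'+\delta x_0$. Then $Bx''\in D$, so
$$\langle\widetilde Ax(y)+B^*\widetilde F_2y,\ x''-x(y)\rangle\ge f_1(y,Bx'')+f_2(y,Bx'')\ge-\delta.$$
Compute $x\in K_y$ within $\delta$ of $x(y)$. By Lemma 3.6,
$$\langle Ax+B^*F_2Bx,\ x'-x\rangle\ge-28\Lambda\sigma-\mathcal E(\delta)\ge-\varepsilon\qquad\forall x'\in K.$$

A call of $f_1$ consists of approximating $x(y)$, calling $h$ there, and minimizing over fibres. By Lemmas 3.1 and 3.6, it costs $O(n^2\log^2\Lambda)$ evaluations of $A$. A call of $f_2$ costs $O(m\log\Lambda)$ evaluations of $F_2$. The stated bounds follow. □

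**Corollary 3.1.** *Let $H_1$ be any real Hilbert space and let $H_2=\mathbb R^m$. Suppose that (B1) holds and that $F_2$ satisfies (B2) and (B3). Let $A$ be $\beta$-strongly pseudomonotone, $L$-Lipschitz and bounded by $L$ on $K$, with $\beta$ known. For $0<\varepsilon\le1/2$, put $\Lambda=\max\{L,1/\nu,1/\beta,1/\varepsilon\}$. Then an $\varepsilon$-solution of (1.3) can be found with at most*
$$c\,(1+L^2/\beta^2+m)\log^{2r+1}\Lambda$$
*operator evaluations, where $c=c(r,p)$.*

*Proof.* Use $h(x,x')=\langle Ax,x'-x\rangle$ in the preceding proof. Strong pseudomonotonicity, applied at the midpoint of $[x,x']$, gives
$$\min\{h(x,x'),h(x',x)\}\le-\tfrac\beta2\|x-x'\|^2.$$
The weakly compact sets $\{x\in K_y:\langle Av,v-x\rangle\ge0\}$, for $v\in K_y$, have the finite intersection property by Lemma 2.1 and pseudomonotonicity. Hence the fibre solution $x(y)$ exists.

Approximate it by the projection iteration $x^+=P_{K_y}(x-\lambda Ax)$, as in [17]. The projection inequality and $\langle Ax^+,x^+-x(y)\rangle\ge\beta\|x^+-x(y)\|^2$ give
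$$(1+2\lambda\beta-\lambda^2L^2)\|x^+-x(y)\|^2\le\|x-x(y)\|^2.$$
With $\lambda=\beta/L^2$, a call of $f_1$ costs $O((1+L^2/\beta^2)\log\Lambda)$ evaluations. The rest of the proof is unchanged. □

## 4. Examples

The following examples show that Theorem 3.1 lies outside the Minty theory and that it does not extend to three terms.

**Example 4.1.** Take $C=Q=[-1,1]$, $B=I$, $Ax=2-\sin x$ and $F_2x=-2$. Both operators are pseudomonotone and have no zeros, and Assumption 3.1 holds. Here $VI(C,A)=\{-1\}$ and $VI(Q,F_2)=\{1\}$, so $\Gamma=\emptyset$.

The solution set of (1.3) is $\{-1,0,1\}$. A Minty solution $x$ would satisfy $-(\sin y)(y-x)\ge0$ for all $y\in[-1,1]$. Taking $y=\pm1$ gives $x\ge1$ and $x\le-1$, so none exists.

**Example 4.2.** A common approach to bilevel problems adds the upper-level operator $F$ to the lower-level operators. Take $C=Q=[0,1/2]^2$, $B=I$ and $Fx=x-(2,2)$. For an $L_0$-Lipschitz map $G=(G_1,G_2):C\to C$, put
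$$Ax=\big(2-G_1(P_Cx),\,0\big),\qquad F_2x=\big(0,\,2-G_2(P_Cx)\big).$$
Each operator is a positive multiple of a fixed vector, hence pseudomonotone. Assumption 3.1 holds with constants independent of $G$, and $F$ is strongly monotone.

On $C$ we have $A+F_2+F=I-G$. Testing an $\varepsilon$-solution $x$ for this operator with $y=Gx$ gives $\|x-Gx\|^2\le\varepsilon$. By Lemma 2.4, every deterministic method needs $\Omega(\varepsilon^{-1/2})$ evaluations for this three-term problem in the worst case.

## 5. Conclusion

For Lipschitz pseudomonotone operators with a Hölder error bound, the aggregated SVIP on a compact set can be solved without consistency or a Minty solution. For fixed rank and fixed Hölder exponent, the number of evaluations is polynomial in the dimensions and in the number of digits of accuracy. Example 4.2 shows that two terms are the limit of such a result.

The constant in Theorem 3.1 grows rapidly with $r$, and no claim is made about practical running time. We have not determined whether the error bound can be removed, or whether the dependence on the rank can be made polynomial.
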